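\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\ham}{\operatorname{ham}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}
\title{A Bethe Law of Large Numbers for Permanents of Random Constrained Matrices Above the Logarithmic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The permanent of a random $n\times n$ zero-one matrix with $r$ ones in each row is known to be asymptotic to its mean when $r/\sqrt n\to\infty$. We obtain an asymptotic formula that holds as soon as every row has at least $(1+\epsilon)\log n$ ones: with high probability the permanent equals $(1+o(1))\sqrt{2\pi n/e}$ times the Bethe permanent, which is computable by convex optimization. With $(1-\epsilon)\log n$ ones per row the permanent is typically zero. The formula holds for all non-negative matrices with independent exchangeable rows, provided that after normalizing the rows the entries are $O(1/\log n)$ and the column sums are bounded away from zero. Under the same conditions the weighted number of directed Hamilton cycles is $(1+o(1))\sqrt{2\pi/(en)}$ times the Bethe permanent.

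\vspace{0.1in}\noindent\textbf{Key words:} Permanent, Bethe permanent, Row constrained random matrices, Hamilton cycles, Cavity method.

\vspace{0.1in}\noindent\textbf{AMS Subject Classification:} Primary: 60C05, 05A16, 15A15.
\end{abstract}

\section{Introduction}

A basic problem about a random matrix is to find its permanent up to a factor $1+o(1)$. For sufficiently dense matrices this can be done with moments. For example, (Janson, 1994) found the limit laws of the numbers of perfect matchings and Hamilton cycles in random graphs with degrees of order at least $\sqrt n$. Later (Ganesan, 2021) showed that the permanent of a random $0$-$1$ matrix with $r$ ones in each row is asymptotic to the van der Waerden bound $r^nn!/n^n$ if $r/\sqrt n\to\infty$. For $r=o(\sqrt n)$ the second moment is much larger than the squared mean and the method breaks down, although the permanent stays positive down to $r\approx\log n$. Counts accurate to a factor $e^{o(n)}$ are known in this range, see for instance (Ferber, Kwan and Sudakov, 2018) for directed Hamilton cycles, but we know of no asymptotic formula that covers it. Sharper results are available for random regular graphs of fixed degree (Janson, 1995) and for doubly stochastic matrices with entries $O(1/n)$ (McCullagh, 2014), (Li, 2026).

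The cavity method of (M\'ezard and Parisi, 1986) suggests a different centring, the Bethe permanent $\per_B$. It can be computed to high accuracy in deterministic polynomial time (Vontobel, 2013). For every non-negative matrix we have $\per_B\le\per\le2^{n/2}\per_B$, by (Gurvits, 2011) and (Anari and Rezaei, 2018), and (Dong and Jain, 2026a) found the optimal dependence of the upper bound on the girth. Recent deterministic polynomial time algorithms for general non-negative matrices achieve the factors $(1+\epsilon)^n$ (Dong and Jain, 2026b) and $e^{o(n)}$ (Kudria, Luo and Majid, 2026). For the all-ones matrix the ratio $\per/\per_B$ is asymptotic to $\sqrt{2\pi n/e}$ (Vontobel, 2013). On the basis of simulations, (Ng and Vontobel, 2022) conjectured that the ratio for a matrix with i.i.d.\ entries stays close to that for the all-ones matrix.

In this paper we show that the ratio $\sqrt{2\pi n/e}$ persists far below the $\sqrt n$ barrier, down to $(1+\epsilon)\log n$ non-zero entries per row.

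The paper is organized as follows. The main result, Theorem~\ref{main}, is stated below. Section~\ref{prelim} contains estimates for rectangular permanents and for their Bethe approximations, and in Section~\ref{proof} we use them to prove the theorem.

\subsection*{\em Constrained Random Matrices}
For a non-negative $n\times n$ matrix $Y$ let
\[\per(Y)=\sum_{\sigma}\prod_iY_{i,\sigma(i)},\qquad \ham(Y)=\sum_{\sigma\text{ an $n$-cycle}}\ \prod_iY_{i,\sigma(i)},\]
where the first sum is over all permutations of $[n]=\{1,\ldots,n\}$. For a $0$-$1$ matrix these count the perfect matchings of a bipartite graph and the Hamilton cycles of a digraph in which loops are allowed. The Bethe permanent is defined by
\begin{equation}\label{bethe}
\log\per_B(Y)=\max_x\sum_{i,j}\Big(x_{ij}\log\frac{Y_{ij}}{x_{ij}}+(1-x_{ij})\log(1-x_{ij})\Big),
\end{equation}
where $x$ ranges over the doubly stochastic matrices that vanish wherever $Y$ does. If there are none, then $\per_B(Y)=0$.

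A random row is \emph{exchangeable} if its law is invariant under permutations of the coordinates. For $K\ge1$ let $\mathcal E_K$ be the event that all row sums of $Y$ are positive and that the normalized entries $a_{ij}=Y_{ij}/\sum_lY_{il}$ satisfy
\begin{equation}\label{cond}
\max_{i,j}a_{ij}\le\frac K{\log n}\qquad\text{and}\qquad\min_j\sum_ia_{ij}\ge\frac1K.
\end{equation}

\begin{Theorem}\label{main}
For every $K\ge1$ there is a sequence $\epsilon_n\to0$ with the following property. Let $Y$ be a non-negative $n\times n$ random matrix whose rows are independent and exchangeable, but not necessarily identically distributed. Outside an event of probability at most $\epsilon_n$, the event $\mathcal E_K$ implies that $\per_B(Y)>0$ and
\begin{equation}\label{res}
\left|\frac{\per(Y)}{\sqrt{2\pi n/e}\;\per_B(Y)}-1\right|\le\epsilon_n,\qquad
\left|\frac{\ham(Y)}{\sqrt{2\pi/(en)}\;\per_B(Y)}-1\right|\le\epsilon_n.
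\end{equation}
\end{Theorem}

We illustrate the theorem with three models. The first is that of (Ganesan, 2021), with bounded weights.

\begin{Corollary}\label{cor}
Fix $\epsilon>0$. In each of the following cases both ratios in~(\ref{res}) converge to one in probability.

$(a)$ $Y_{ij}=X_{ij}Z_{ij}$, where $X$ is a uniformly random $0$-$1$ matrix with prescribed row sums $r_1,\ldots,r_n\ge(1+\epsilon)\log n$, and the $Z_{ij}$ are i.i.d., independent of $X$, with values in a fixed compact subset of $(0,\infty)$.

$(b)$ The entries of $Y$ are independent Bernoulli$(p)$ variables and $np\ge(1+\epsilon)\log n$.

$(c)$ The entries of $Y$ are i.i.d.\ with a fixed non-negative law that has positive mean and a finite moment of order $2+\epsilon$.
\end{Corollary}

Part $(a)$ needs no homogeneity of the row sums, and part $(c)$ gives an asymptotic form of the conjecture of Ng and Vontobel. The leading constant in $(a)$ and $(b)$ cannot be lowered: if all $r_i$, or $np$, are at most $(1-\epsilon)\log n$, then with high probability $Y$ has a zero column. We do not treat the window $(1+o(1))\log n$. For the $0$-$1$ models in $(a)$ and $(b)$ we get a deterministic polynomial time algorithm that, with high probability over the input, counts perfect matchings and directed Hamilton cycles within a factor $1+o(1)$. Our bound on the $o(1)$ decays slowly, and the algorithm is not an approximation scheme.

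To prove Theorem~\ref{main} we add the rows one at a time. When $m$ columns are unmatched, a new row increases $\log(\per/\per_B)$ by about $\frac1{2m}-\frac1{2n}$ on average. The errors are governed by the correlations between unmatched columns. These all have the same sign and obey a sum rule, so a fresh random row sees very little of them. The sign property goes back to (Heilmann and Lieb, 1972), and our flatness estimate is in the spirit of (Johansson, Kahn and Vu, 2008). We study the Bethe optimum by leaving out one row at a time, as is done for likelihood maximizers in (Chen, Fan, Ma and Wang, 2019).

\section{Preliminaries}\label{prelim}

Multiplying a row by a constant multiplies $\per$, $\per_B$ and $\ham$ by that constant, so we replace $Y$ by $A=[a_{ij}]$. We also condition on the multiset of entries of each row. Thus the rows $a_1,\ldots,a_n$ are from now on independent uniformly random rearrangements of fixed probability vectors with entries at most $K/d$, where
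\[d:=\log n,\qquad T:=\lceil6d/\log d\rceil.\]
Note that $T/d\to0$. Throughout, $n$ is large. The constants $c,C$, those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, and all rates $o(1)$ depend only on $K$. Inequalities and absolute values of vectors and matrices are entrywise, as are exponentials, logarithms and undotted products of vectors. We write $\|\cdot\|$ for the Euclidean and operator norms and $\one$ for the all-ones vector.

Let $a$ be one of the rows. By exchangeability, for $p\le4$ distinct indices, exponents $\nu_t\in\{1,2\}$ and a fixed vector $v$,
\begin{equation}\label{mom}
\E\prod_{t\le p}a_{j_t}^{\nu_t}\lesssim n^{-p}d^{\,p-\sum\nu_t},\qquad \operatorname{var}(a\cdot v)\lesssim\frac{\|v\|^2}{nd}.
\end{equation}
The entries of independent random rearrangements are negatively associated (Joag-Dev and Proschan, 1983), so Chernoff's bounds apply. Namely, if $S=\sum w_{ij}a_{ij}$ with fixed $w_{ij}\in[0,H]$ and $h=KH/d$, then for all real $t$ and all $x>\E S$,
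\begin{equation}\label{cher}
\E e^{tS/h}\le e^{(e^t-1)\E S/h},\qquad\Pb(S\ge x)\le(ue^{1-u})^{x/h},\quad u=\E S/x.
\end{equation}

\begin{Lemma}\label{typ}
Let $m_0=\lceil\sqrt n\rceil$. There is a constant $\delta>0$ such that the following hold with probability $1-o(1)$. The column sums of $A$ are at most $C$, those of its last $\lfloor\delta n\rfloor$ rows are at most $1/(2K)$, and those of its last $m_0$ rows are at most $C/d$. Moreover $\|A-\one\one^\top/n\|\le d^{-1/5}$.
\end{Lemma}
\emph{Proof}: The column sums are handled by~(\ref{cher}). Put $E=A-\one\one^\top/n$. We claim that with high probability $|\one_S^\top E\one_R|\le C_0d^{-1/4}\sqrt{|S||R|}$ for all sets $S,R$, where $C_0$ is a large constant. Let $s=\max(|S|,|R|)$. If $\min(|S|,|R|)\le s/\sqrt d$, the claim follows from the bounds on the row and column sums. Otherwise the permitted deviation is at least $x=C_0s/\sqrt d$, while $\E\one_S^\top A\one_R\le s^2/n$. By~(\ref{cher}) the claim then fails with probability at most
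\[2\exp\Big(-\frac{xd}{2K}\log\Big(1+\frac{xn}{s^2}\Big)\Big)\le2\exp\Big(-\frac{C_0s}{2K}\log\Big(1+\frac ns\Big)\Big).\]
There are at most $(en/s)^{2s}$ pairs for each $s$, which proves the claim.

Lemma 3.3 of (Bilu and Linial, 2006) states the following. If a symmetric matrix $B$ has zero diagonal, rows of $\ell^1$ norm at most $C$, and $|u^\top Bv|\le\alpha\|u\|\|v\|$ for all disjointly supported $0$-$1$ vectors $u,v$, then $\|B\|=O(\alpha(1+\log(C/\alpha)))$. Applying it to the symmetric matrix with off-diagonal blocks $E,E^\top$ gives $\|E\|\lesssim d^{-1/4}\log d$.\qed

Let $\HH$ be the set of possible values of $A$ that satisfy~(\ref{cond}) and the conclusions of Lemma~\ref{typ}, and let $c_0=1/(4K^2)$. If $A\in\HH$ and $I$ is obtained from $[k]$ by deleting at most $c_0d$ elements, then
\begin{equation}\label{col}
1-\frac kn+\sum_{i\in I}a_{ij}\asymp1\quad\text{for every }j.
\end{equation}
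Indeed, either $1-k/n\ge\delta$ or the sum is at least $1/(4K)$.

We use the following device to keep rows independent. For a set $\G$ of matrices and $I\subseteq[n]$, let $\G[I]$ be the event that the rows of $A$ indexed by $I$ agree with those of some member of $\G$. This event depends only on the rows in $I$, contains the event $A\in\G$, and grows when $I$ shrinks. Any property of the rows in $I$ that holds throughout $\G$ also holds on $\G[I]$.

\subsection*{\em Unmatched columns}
For a set $I$ of rows and a set $J$ of columns, let $\per(I,J)$ be the sum of $\prod_{i\in I}a_{i,\sigma(i)}$ over the injections $\sigma:I\to[n]\setminus J$. Define
\[\pi_j(I,J)=\frac{\per(I,J+j)}{\per(I,J)}\quad(j\notin J),\qquad\rho(I,J)=\frac{n-|I|-|J|}n,\]
and $\pi_j(I,J)=0$ for $j\in J$. Thus $\pi_j$ is the probability that a weighted random injection leaves $j$ unmatched, and $\sum_j\pi_j=n\rho$. We say that $(I,J)$ has \emph{level} $\ell$ if $|J|\le\ell$ and $I$ is obtained from some $[k]$ with $k<n$ by deleting exactly $\ell$ elements. In that case $\rho(I,J)\ge1-k/n>0$.

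\begin{Proposition}\label{flat}
There is a constant $\Lambda_0$ such that, outside an event of probability $o(1)$, $A\in\HH$ implies
\begin{equation}\label{flat_eq}
\Lambda_0^{-1}\le\pi_j(I,J)/\rho(I,J)\le\Lambda_0
\end{equation}
for all pairs $(I,J)$ of level $0$ or $1$ and all $j\notin J$.
\end{Proposition}

\subsection*{\em Proof of Proposition~\ref{flat}}
We first check that $\per(I,J)>0$ if $A\in\HH$, $|J|\le c_0d$ and $|I|+|J|\le n$. Delete the columns in $J$ and $|J|$ rows outside $I$. The remaining square matrix has row and column sums at least $c$. If its permanent vanishes, then by Hall's theorem it has a zero block $S\times R$ with $|S|+|R|=n-|J|+1$, where by symmetry we may take $|S|\le|R|$. The rows in $S$ are supported on $|S|-1$ of its columns, so Lemma~\ref{typ} gives $c|S|\le|S|^2/n+d^{-1/5}|S|$. Hence $|R|\ge|S|\gtrsim n$, and such a zero block contradicts Lemma~\ref{typ}.

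Expanding along a row and along a column, we get
\begin{equation}\label{rec}
\frac{\per(I+i,J)}{\per(I,J)}=a_i\cdot\pi(I,J),\qquad\frac1{\pi_j(I,J)}=1+\sum_{i\in I}\frac{a_{ij}}{a_i\cdot\pi(I-i,J+j)}.
\end{equation}
We also have the negative correlation inequality
\begin{equation}\label{neg}
\pi(I,J+j)\le\pi(I,J).
\end{equation}
To see this, superimpose an injection $\sigma$ that avoids $j$ and $l$ on an arbitrary injection $\sigma'$. The alternating path from $j$ enters each later column by an edge of $\sigma$, so it misses $l$. Exchanging $\sigma$ and $\sigma'$ along this path is a weight preserving injective map, which shows that $\per(I,J+j+l)\per(I,J)\le\per(I,J+l)\per(I,J+j)$.

\emph{Proof of the upper bound in~(\ref{flat_eq})}: Let $H(I,J)=1_{\HH[I]}\max_j\pi_j(I,J)/\rho(I,J)$, and let $h_\ell\le n$ be the largest $L^d(\Pb)$ norm of $H(I,J)$ over the pairs of level $\ell$. Fix a pair of level $\ell\le c_0d-1$, and for $i\in I$ put $R_i=1_{\HH[I-i]}\,a_i\cdot\pi(I-i,J)/\rho(I-i,J)$. Since $\rho(I-i,J)\le2\rho(I,J)$, relations~(\ref{col}), (\ref{rec}) and~(\ref{neg}) give
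\[H(I,J)\le C(1+\max_iR_i).\]
Given the other rows, $R_i$ has mean at most one. By~(\ref{cher}), for $t\ge1$ the conditional probability that $R_i\ge e^t+x$ is at most $\exp(-txd/(KH(I-i,J)))$. So the $L^d$ norm of $R_i$ is at most $e^t+Kh_{\ell+1}/t$. Taking the maximum over $i$ costs a factor $n^{1/d}=e$, and therefore
\[h_\ell\le Ce^t+(C/t)h_{\ell+1}.\]
Choose the constant $t$ so that $C/t\le e^{-3/c_0}$. Iteration gives $h_\ell\lesssim1$ for $\ell\le c_0d/2$. By Markov's inequality there is a constant $\Lambda_1$ such that, at all these levels,
\begin{equation}\label{up}
\Pb(H(I,J)>\Lambda_1)\le n^{-10}.
\end{equation}

\emph{Proof of the lower bound in~(\ref{flat_eq})}: Let $u_\ell(\eta)$ be the largest value of $\Pb(\HH[I],\ \pi_j(I,J)<\eta\rho(I,J))$ over the pairs of level $\ell$ and $j\notin J$. We show that for bounded $\ell$ and $0<\eta\le1/2$,
\begin{equation}\label{low}
u_\ell(c\eta)\le Cn^{-c}u_{\ell+1}(\eta)+n^{-9},
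\end{equation}
with $c,C$ independent of $\ell$ and $\eta$.

Fix $I,J,j$, and write $\rho=\rho(I,J)$ and $\alpha=1/(2\Lambda_1)$. For $i\in I$ let $\pi'=\pi(I-i,J+j)$, whose entries sum to $n\rho$. Let $E_i$ be the event that $\HH[I-i]$ holds and $\max\pi'\le\Lambda_1\rho$. Let $B_i=\{l:\pi'_l\ge\eta\rho\}$, and let $\varphi_in$ be the number of columns outside $B_i\cup J\cup\{j\}$. On $E_i$ we have $|B_i|\ge\alpha n$, so $\varphi_i\le1-\alpha$. Also $\E(1_{E_i}\varphi_i)\le u_{\ell+1}(\eta)$.

Let $S_i$ be the mass of $a_i$ on $B_i+j$, and call $i$ bad if $S_i\le\alpha/4$. A bad row has mass at least $1-\alpha/2$ on the $\varphi_in$ columns above. Given the other rows, on $E_i$, this has probability at most $C\varphi_in^{-c}$ by~(\ref{cher}). Badness is invariant under permutations of $B_i+j$, so with $0/0=0$,
\[\E\big(1_{E_i}1_{\{i\text{ bad}\}}\,a_{ij}/S_i\big)\le Cn^{-c}u_{\ell+1}(\eta)/(\alpha n).\]
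We sum over $i$ and use Markov's inequality and~(\ref{up}). Outside an event whose probability is at most the right side of~(\ref{low}), $\HH[I]$ implies that all $E_i$ hold and $\sum_{i\text{ bad}}a_{ij}/S_i\le1/2$. Then $a_{ij}\le S_i/2$ for all $i$, and~(\ref{rec}) gives
\[\rho/\pi_j(I,J)\le1+\frac2\eta\sum_ia_{ij}/S_i\le C/\eta.\]
This proves~(\ref{low}). Starting from $u_\ell(1/2)\le1$ at a large constant level, we obtain $u_0(\eta),u_1(\eta)\le n^{-8}$ for some constant $\eta>0$. A union bound over the $O(n^4)$ choices of $(I,J,j)$ completes the proof.\qed

\subsection*{\em The Bethe functional}
For a probability vector $x$ supported on the support of $a_i$, and for $s\in\mathbb R^n$, put
\[\phi_i(x)=\sum_j\Big(x_j\log\frac{a_{ij}}{x_j}+(1-x_j)\log(1-x_j)\Big),\qquad\psi_i(s)=\max_x\,(\phi_i(x)+x\cdot s).\]
The function $\psi_i$ is convex, and $\phi_i$ is concave on the simplex (Vontobel, 2013). Suppose $\|s\|_\infty=O(1)$. By monotonicity in $\kappa$, there is a unique probability vector $x_i(s)$ with entries below $1/2$ that satisfies the stationarity equations
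\begin{equation}\label{stat}
x_{ij}(1-x_{ij})=\kappa\,a_{ij}e^{s_j}\quad\text{for some }\kappa>0\text{ and all }j;
\end{equation}
compare (Watanabe and Chertkov, 2010). By concavity it attains the maximum, and $x_{ij}=(1+O(1/d))a_{ij}e^{s_j}/(a_i\cdot e^s)$. Differentiating, we get $\nabla\psi_i=x_i$ and
\[\Delta_i:=\nabla^2\psi_i=\diag(v_i)-\frac{v_iv_i^\top}{V_i},\qquad v_{ij}=\frac{x_{ij}(1-x_{ij})}{1-2x_{ij}},\quad V_i=\sum_jv_{ij}.\]
Here $v_{ij}=(1+O(1/d))x_{ij}$ and $\partial v_{ij}/\partial x_{ij}=O(1)$. So for $\|w\|_\infty=O(1)$,
\begin{equation}\label{tay}
|x_{ij}(s+w)-x_{ij}(s)|\lesssim a_{ij}(|w_j|+a_i\cdot|w|),\qquad\|x_i(s+w)-x_i(s)-\Delta_iw\|_1\lesssim\sum_ja_{ij}w_j^2.
\end{equation}

For $\mu\ge0$ define the convex function
\[U_{I,\mu}(s)=\sum_{i\in I}\psi_i(s)+\mu\log\sum_je^{s_j}-\mu\log\mu-\sum_js_j.\]
Let $\Lambda=1+\log\Lambda_0$. A \emph{state} is a triple $(I,\mu,s)$ in which $I$ is obtained from some $[k]$, $0\le k\le n$, by deleting at most $2T$ elements, and
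\[\mu\ge0,\qquad n-2T\le|I|+\mu\le n,\qquad\sum_je^{s_j}=n,\qquad\|s\|_\infty\le\Lambda.\]
We write $z=e^s$ and $q=\mu z/n$. The vector $q$ is the Bethe analogue of $\pi$. The \emph{demand} of the state is
\[y=-\nabla U_{I,\mu}(s)=\one-q-\sum_{i\in I}x_i(s),\qquad\text{so that}\quad\one\cdot y=n-|I|-\mu.\]
The Hessian of $U_{I,\mu}$ is $\Delta=D-W$, where $D$ is diagonal and
\[D_j=q_j+\sum_{i\in I}v_{ij},\qquad W=\sum_{i\in I}\frac{v_iv_i^\top}{V_i}+\frac\mu{n^2}zz^\top.\]
For $A\in\HH$ we have $D_j\asymp1$ by~(\ref{col}), and $P=D^{-1}W$ is a stochastic matrix with entries $O(1/d)$. So the rows of $P$ and $W$ have norm $O(d^{-1/2})$.

\begin{Lemma}\label{green}
Let $A\in\HH$.

$(a)$ For every state there is a unique symmetric matrix $N$ with $Nz=0$ and $N\Delta=\mathrm{Id}-\one z^\top/n$. It satisfies $\|N\|\lesssim1$, $N_{jj}=1/D_j+O(d^{-1/2})$, and
\begin{equation}\label{Nb}
|N|\lesssim\sum_{\ell=0}^TP^\ell D^{-1}+\frac Tn\one\one^\top,\qquad\|Nv\|_\infty\lesssim\|v\|_\infty+d^{-1/2}\|v\|.
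\end{equation}

$(b)$ If the demands of the states $(I,\mu,s)$ and $(I,\mu,s')$ differ by $v$, then $\|s-s'\|\lesssim\|v\|$ and $\|s-s'\|_\infty\lesssim\|v\|_\infty+d^{-1/2}\|v\|$.

$(c)$ Let $(I,\mu,s)$ have demand $y$ and $\|s\|_\infty\le\Lambda-1/2$. Suppose that $\|v\|_\infty\lesssim1/d$ and that $(I,\mu-\one\cdot v,s)$ is a state. Then the equations $\dot s=-Nv$, $\dot\mu=-\one\cdot v$ define states with demand $y+\tau v$ for $0\le\tau\le1$, along which $s$ moves by $O(T/d)$ in the supremum norm.
\end{Lemma}
\emph{Proof}: $(a)$ The matrix $[v_{ij}/\sqrt{V_i}]$ differs from $[a_{ij}z_j/(a_i\cdot z)]$ by $O(1/d)$ in norm. By Lemma~\ref{typ} it is therefore within $O(d^{-1/5})$ of a matrix of the form $uz^\top$. So $W$ is within $O(d^{-1/5})$ of a multiple of $zz^\top$. Hence $D^{-1/2}WD^{-1/2}$ has the simple eigenvalue $1$, and its other eigenvalues have modulus at most $\lambda=Cd^{-1/5}$. Note that $\lambda^T\le1/n$. With $\Pi=\mathrm{Id}-\one z^\top/n$, the matrix
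\[N=\Pi\sum_{\ell\ge0}\Big(P^\ell D^{-1}-\frac{\one\one^\top}{\operatorname{tr}D}\Big)\Pi^\top\]
solves the two equations. They determine it, because $z$ and the range of $\Delta$ span $\mathbb R^n$. The $\ell$-th summand has norm $O(\lambda^\ell)$, and $P^\ell D^{-1}$ is symmetric with bounded row sums. This gives $\|N\|\lesssim1$ and the first bound in~(\ref{Nb}). The other two assertions follow from $N=D^{-1}\Pi^\top+PN$.

$(b)$ Let $w=s-s'$ and let $\bar w$ be the mean of its entries. Then $(\bar D-\bar W)w=\pm v$, where $\bar D-\bar W$ is the average of the Hessians along the segment from $s'$ to $s$. The Hessian is unchanged by adding a constant to $s$, and the eigenvalue bound above holds for any fixed value of $\Lambda$. Thus $\|w-\bar w\one\|^2\lesssim|v\cdot w|$, and since $\one\cdot v=0$ we get $\|w-\bar w\one\|\lesssim\|v\|$. The normalization of $s$ and $s'$ gives $\sum c_jw_j=0$ for some $c_j\asymp1$, whence $\sqrt n|\bar w|\lesssim\|w-\bar w\one\|$. This proves the first bound, and the second follows from $\bar Dw=\bar Ww\pm v$.

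$(c)$ The matrix $N$ depends smoothly on $(\mu,s)$. We have $z\cdot\dot s=0$, so the normalization is preserved, and $\|\dot s\|_\infty\lesssim T/d$ by~(\ref{Nb}). Hence the solution exists up to time one. Finally $\dot y=-\Delta\dot s-\dot\mu z/n=v$.\qed

We now compare the true and the Bethe probabilities. Whenever $k$ is given we write $m=n-k$ and $\rho=m/n$, and for $k<n$ we put $\pi^k=\pi([k],\emptyset)$ and $\hat s^k=\log(\pi^k/\rho)$.

\begin{Proposition}\label{sol}
There is a set $\G\subseteq\HH$ with $\Pb(A\in\HH\setminus\G)=o(1)$, on which~(\ref{flat_eq}) holds and for each $0\le k\le n$ there is a unique state $([k],m,s^k)$ with zero demand. It satisfies $\|s^k\|_\infty\le\Lambda-1/2$ and $\|s^k\|\lesssim\sqrt n\,d^{-1/5}$. Moreover, writing $\G_k=\G[[k]]$, we have for $k<n$ that
\begin{equation}\label{l2}
\E\big(1_{\G_k}\|\hat s^k-s^k\|^2\big)\lesssim n\Big(\frac1{m^2}+\frac1{md}\Big).
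\end{equation}
\end{Proposition}

\subsection*{\em Proof of Proposition~\ref{sol}}
Suppose that $A\in\HH$ and that~(\ref{flat_eq}) holds. Fix $i\le k<n$ and let $\pi'=\pi([k]-i,\emptyset)$. For $l\ne j$ define
\[g^i_{jl}=1-\frac{\pi_l([k]-i,\{j\})}{\pi'_l},\qquad\gamma_{ij}=\log\frac{\sum_{l\ne j}a_{il}\pi'_l}{a_i\cdot\pi([k]-i,\{j\})}.\]
The matrix $g^i$ is symmetric and does not depend on $a_i$, and its entries lie in $[0,1]$ by~(\ref{neg}). Counting unmatched columns gives the sum rule $\sum_{l\ne j}\pi'_lg^i_{jl}=1-\pi'_j$. So by~(\ref{flat_eq}),
\begin{equation}\label{sum}
\sum_{l\ne j}g^i_{jl}\lesssim\frac1\rho,\qquad0\le\gamma_{ij}\lesssim\sum_{l\ne j}a_{il}g^i_{jl}\le1.
\end{equation}
A weighted random injection of $[k]$ sends $i$ to $j$ with probability $p_{ij}=a_{ij}\pi'_j/(a_i\cdot\pi')=O(1/d)$. By~(\ref{rec}), $\pi^k_j=\pi'_j\;a_i\cdot\pi([k]-i,\{j\})/(a_i\cdot\pi')$. Therefore
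\[p_{ij}(1-p_{ij})=a_{ij}\pi^k_je^{\gamma_{ij}}/(a_i\cdot\pi'),\]
and~(\ref{stat}) shows that $p_i=x_i(\hat s^k+\gamma_i)$. Since $\pi^k+\sum_ip_i=\one$, the state $([k],m,\hat s^k)$ has demand $\xi=\sum_{i\le k}(x_i(\hat s^k+\gamma_i)-x_i(\hat s^k))$. By~(\ref{tay}),
\begin{equation}\label{xi}
|\xi_j|\lesssim\sum_{i\le k}a_{ij}(\gamma_{ij}+a_i\cdot\gamma_i).
\end{equation}

Condition on the rows in $[k]-i$, and suppose that they satisfy the first bound in~(\ref{sum}). Then $\sum_{l\ne j}a_{il}g^i_{jl}$ has mean $O(1/m)$. If $m\ge m_0$, then by~(\ref{cher}) it exceeds $C/d$ with probability at most $n^{-4}$. We let $\G$ consist of the members of $\HH$ that satisfy~(\ref{flat_eq}) and for which this does not happen for any $i,j$ and any $m\ge m_0$.

Let $A\in\G$. If $m\ge m_0$, then $\|\xi\|_\infty\lesssim1/d$ by~(\ref{xi}). If $m<m_0$, then the state $([k],m,\hat s^{n-m_0})$ also has demand $O(1/d)$ in the supremum norm, by the bound on the last $m_0$ rows in Lemma~\ref{typ}. In both cases the demand sums to zero, and Lemma~\ref{green}$(c)$ moves it to zero. This gives $s^k$, which is unique by Lemma~\ref{green}$(b)$ and is thus a function of the first $k$ rows. The state $([k],m,0)$ has demand $k/n-\sum_{i\le k}a_{ij}+O(1/d)$, of norm $O(\sqrt n\,d^{-1/5})$ by Lemma~\ref{typ}. So Lemma~\ref{green}$(b)$ gives the bound on $\|s^k\|$.

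Finally, on $\G_k$, Lemma~\ref{green}$(b)$ and~(\ref{xi}) give $\|\hat s^k-s^k\|^2\lesssim\|\xi\|^2\lesssim\sum_{i,j}a_{ij}\gamma_{ij}^2$. In the $i$-th term we use~(\ref{sum}), enlarge $\G_k$ to $\G[[k]-i]$, and average over $a_i$. By~(\ref{mom}) the result is $O(n\cdot n^{-3}\rho^{-2}+n\cdot n^{-2}d^{-1}\rho^{-1})$. Summing over $i$ proves~(\ref{l2}).\qed

\subsection*{\em Removing a row}
Fix a constant $C_1$ such that $x_i(s)\le C_1a_i$ and $a_iz/(a_i\cdot z)\le C_1a_i$ whenever $\|s\|_\infty\le\Lambda$. For $1\le t\le T+1$, a state has \emph{depth} $t$ if its demand satisfies $0\le y_j\le C_1Kt/d$ for all $j$ and $\one\cdot y\le t$. Let $Q^{I,t}$ be the entrywise supremum of $|N|$ over all states of depth $t$ with row set $I$. Here and below, such a supremum is taken to be zero if there is no such state or if $\HH[I]$ fails. The matrix $Q^{I,t}$ is symmetric and depends only on the rows in $I$.

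\begin{Lemma}\label{dom}
On $\HH[I]$, any two states $(I,\mu,s)$ and $(I,\mu',s')$ of depth $t$ satisfy $\|s-s'\|_\infty\lesssim t/d$. The row sums of $Q^{I,t}$ are $O(2^tT)$.
\end{Lemma}
\emph{Proof}: We have $|\mu-\mu'|\le t$, and replacing $\mu'$ by $\mu$ changes each entry of the demand by $O(t/n)$. A demand of depth $t$ has norm $O(t/\sqrt d)$, so the first assertion follows from Lemma~\ref{green}$(b)$. Now fix one state. For every other one, $D'\ge e^{-Ct/d}D$ and $W'\le e^{Ct/d}\widetilde W$, where $\widetilde W=W+Ctn^{-2}\one\one^\top$. The row sums of $D^{-1}\widetilde W$ are $1+O(t/n)$. Substituting in~(\ref{Nb}) and using $e^{CtT/d}\le2^t$ gives the second assertion.\qed

For a state of depth $t$ put $M=N-\diag(1/(1-y_j))$. Let $b$ be a deterministic sum of $t$ probability vectors with entries at most $K/d$. We write $M^*_j(I,b)$ for the supremum of $|M_{jj}|$ over the states with row set $I$, $0\le y\le C_1b$ and $\one\cdot y\le t$. The next proof uses the connection between Bethe Hessians and non-backtracking walks (Watanabe and Fukumizu, 2009).

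\begin{Lemma}\label{diag}
If $t=1$, then $\E M^*_j([k],b)\lesssim T/n$ for all $j$, $k$ and $b$.
\end{Lemma}
\emph{Proof}: For $t\le T+1$ let $F_t$ be the supremum of $\E M_j^*(I,b)$ over $j$, $b$ and the sets $I$ obtained from some $[k]$ by deleting at most $t$ elements. Since $\|N\|\lesssim1$ we have $F_t\lesssim1$.

Let $t\le T$, take one of the states in question, and put $\theta=Ne_j$, where $e_j$ is the $j$-th unit vector. Then $\|\theta\|_\infty\lesssim1$, $z\cdot\theta=0$ and $\Delta\theta=e_j-z/n$. Put $u_{il}=x_{il}\theta_l-(\Delta_i\theta)_l$. The $j$-th coordinate of the last equation reads
\begin{equation}\label{d1}
(1-y_j)M_{jj}=\sum_{i\in I}u_{ij}-z_j/n.
\end{equation}
Fix $i$, and let $\bar\theta=v_i\cdot\theta/V_i$ and $\omega_l=\frac{x_{il}}{1-x_{il}}(\theta_l-u_{il})$. From $(\Delta_i\theta)_l=v_{il}(\theta_l-\bar\theta)$ and $x_{il}v_{il}/(1-x_{il})=v_{il}-x_{il}$ we get $\omega_l=x_{il}\bar\theta+v_{il}(\theta_l-\bar\theta)$. Hence $\sum_l\omega_l=\bar\theta$, and the same two relations give
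\begin{equation}\label{d2}
u_{ij}=\frac{x_{ij}}{1-x_{ij}}(\bar\theta-\omega_j)=\frac{x_{ij}}{1-x_{ij}}\sum_{l\ne j}\frac{x_{il}}{1-x_{il}}(\theta_l-u_{il}).
\end{equation}
The state $(I-i,\mu,s)$ has demand $y+x_i\le C_1(b+a_i)$ and Hessian $\Delta-\Delta_i$. If $N'$ and $M'$ are its matrices, then $\theta=N'(\Delta-\Delta_i)\theta=N'(e_j-\Delta_i\theta)$. For $l\ne j$ this says that
\[\theta_l-u_{il}=y_l\theta_l+(1-y_l-x_{il})\big(M'(e_j-\Delta_i\theta)\big)_l.\]
We have $|\Delta_i\theta|\lesssim a_i$. So with $Q=Q^{I-i,t+1}$, identity~(\ref{d2}) yields
\[|u_{ij}|\lesssim a_{ij}\sum_{l\ne j}a_{il}\Big(b_l+Q_{lj}+\sum_{l'\ne l}a_{il'}Q_{ll'}+a_{il}M^*_l(I-i,b+a_i)\Big).\]
The right side does not depend on the state, and $Q$ is independent of $a_i$. By~(\ref{mom}) and Lemma~\ref{dom}, the first three terms contribute $O(2^tT/n^2)$ to its expectation. Conditioning on $a_i$, we see that the last contributes $O(F_{t+1}/(nd))$. Thus~(\ref{d1}) gives
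\[F_t\le C2^tT/n+(C/d)F_{t+1}.\]
Since $(C/d)^T\le1/n$, iteration gives $F_1\lesssim T/n$.\qed

\section{Proof of Theorem~\ref{main}}\label{proof}

For $A\in\G$ let $B_k=\min U_{[k],n-k}=U_{[k],n-k}(s^k)$. Then $B_0=0$. For every doubly stochastic $x$ as in~(\ref{bethe}) we have $\sum_i\phi_i(x_i)\le U_{[n],0}(s^n)$, with equality for the doubly stochastic matrix whose rows are $x_i(s^n)$. Hence $B_n=\log\per_B(A)$.

Given $k<n$, we write $a=a_{k+1}$, and we let $s,z,q,\Delta,N$ refer to the state $([k],m,s^k)$. Define
\[L_k=\log\frac{a\cdot\pi^k}{a\cdot q},\qquad\beta_m=\int_0^1\frac{1-\tau}{m-\tau}\,d\tau,\qquad\Xi_k=\log(a\cdot q)-\beta_m-(B_{k+1}-B_k).\]
By~(\ref{rec}), $\per(A)=\prod_{k<n}a_{k+1}\cdot\pi^k$. Therefore
\begin{equation}\label{dec}
\log\frac{\per(A)}{\per_B(A)}=\sum_{m=1}^n\beta_m+\sum_{k<n}L_k+\sum_{k<n}\Xi_k.
\end{equation}
Now $\beta_m=1+(m-1)\log(1-1/m)$, with $\beta_1=1$. So the first sum equals $\log(n!e^n/n^n)=\frac12\log(2\pi n)+o(1)$. For the first assertion in~(\ref{res}) it remains to show that, in probability,
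\begin{align}
1_\G\sum_{k<n}L_k&\longrightarrow0,\label{goal1}\\
1_\G\Big(\sum_{k<n}\Xi_k+\frac12\Big)&\longrightarrow0.\label{goal2}
\end{align}
We write $\E_k$ for expectation given the first $k$ rows. The event $\G_k$ is determined by these rows and contains $\G$.

\medskip
\emph{Proof of~(\ref{goal1})}: Work on $\G_k$ and put $w=\hat s^k-s^k$, so that $\pi^k=qe^w$. Let $u=a\cdot(\pi^k-q)/(a\cdot q)$. Since $1+u\asymp1$, we have $L_k=u+O(u^2)$ and $|L_k|\lesssim|u|$. The entries of $\pi^k-q$ sum to zero, so $\E_ku^2\lesssim\|w\|^2/(nd)$ by~(\ref{mom}). By~(\ref{l2}),
\begin{equation}\label{quad}
\sum_{k<n}\frac{\E(1_{\G_k}\|w\|^2)}{nd}\lesssim\frac1d+\frac{\log n}{d^2}\lesssim\frac1d.
\end{equation}
Thus the martingale $\sum_k1_{\G_k}(L_k-\E_kL_k)$ tends to zero in $L^2$, and it suffices to prove that
\begin{equation}\label{drift}
\sum_{k<n}\E\big(1_{\G_k}|\E_ku|\big)\lesssim T/d.
\end{equation}

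For a fixed normalized bounded $s$ define $f_j(s)=d\,\big(n\E[a_j/(a\cdot z)]-1\big)$, where the expectation is over $a$ only. Then $z\cdot f=0$, and at $s=s^k$,
\[nd\,\E_ku=\sum_jf_jz_j(e^{w_j}-1).\]
Let $a'$ be $a$ with its coordinates $j$ and $l$ exchanged. Exchangeability gives
\[f_j-f_l=-(z_j-z_l)\cdot\frac{nd}2\,\E\frac{(a_j-a_l)^2}{(a\cdot z)(a'\cdot z)}.\]
By~(\ref{mom}) the factor after $(z_j-z_l)$ is bounded, and it is Lipschitz in $s$ for the supremum norm. Since $f_j=\sum_lz_l(f_j-f_l)/n$, we get
\begin{equation}\label{f}
\|f(s)\|_\infty\lesssim1,\qquad\|f(s)\|\lesssim\|s\|,\qquad\|f(s)-f(s')\|_\infty\lesssim\|s-s'\|_\infty.
\end{equation}
Put $\theta=N(zf)$, so that $\Delta\theta=zf$ and $\|\theta\|_\infty\lesssim T$. The demands at $s^k$ and $\hat s^k$ are $0$ and $\xi$. From~(\ref{tay}) and $z\cdot w=O(\|w\|^2)$ we get $\|\Delta w+\xi\|_1\lesssim\|w\|^2$. Hence
\begin{equation}\label{dual}
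nd\,\E_ku=\theta\cdot\Delta w+O(\|w\|^2)=-\theta\cdot\xi+O(T\|w\|^2).
\end{equation}
By~(\ref{quad}) the last term contributes $O(T/d)$ to~(\ref{drift}).

To bound $\theta\cdot\xi$, we construct for each $i\le k$ a vector $\Theta^i$, depending only on the rows in $I=[k]-i$, such that
\begin{equation}\label{Th}
|\theta|\le\Theta^i\ \text{ on }\G_k,\qquad\|\Theta^i\|_1\lesssim nT/d\ \text{ on }\G[I].
\end{equation}
The state $(I,m,s^k)$ has demand $x_i$ and so has depth one. Let $\Delta'$ and $N'$ be its matrices and let $\theta'=N'(zf)$. Then $\theta=\theta'-N'\Delta_i\theta$ and $|\Delta_i\theta|\lesssim Ta_i$, so $\|\theta-\theta'\|_\infty\lesssim T/d$ by~(\ref{Nb}).

On $\G[I]$ choose, as a function of the rows in $I$, a member of $\G$ with those rows, and let $s^\circ$ be its value of $s^k$. We mark with a circle the quantities that belong to the depth one state $(I,m,s^\circ)$, and we put $\theta^\circ=N^\circ(z^\circ f^\circ)$. Then $\|\theta^\circ\|_\infty\lesssim T$ and $\|\theta^\circ\|_1\lesssim\sqrt n\|s^\circ\|\lesssim nd^{-1/5}$. By Lemma~\ref{dom}, $\|s-s^\circ\|_\infty\lesssim1/d$. So by~(\ref{f}), the vector
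\[v:=\Delta'(\theta'-\theta^\circ)=zf-z^\circ f^\circ-(\Delta'-\Delta^\circ)\theta^\circ\]
satisfies $|v|\lesssim d^{-1}(\one+|\theta^\circ|+W^\circ|\theta^\circ|)$. Also $\theta'-\theta^\circ=N'v-\one\,((z-z^\circ)\cdot\theta^\circ)/n$. It follows that
\[|\theta|\le\Theta^i:=|\theta^\circ|+\frac{CT}d\one+\frac Cd\,Q^{I,1}\big(|\theta^\circ|+W^\circ|\theta^\circ|\big),\]
and Lemma~\ref{dom} gives~(\ref{Th}).

By~(\ref{xi}), (\ref{sum}) and~(\ref{Th}),
\[1_{\G_k}|\theta\cdot\xi|\lesssim\sum_{i\le k}1_{\G[[k]-i]}\sum_{j\ne l}a_{ij}a_{il}\,g^i_{jl}\,(\Theta^i_j+a_i\cdot\Theta^i).\]
Neither $g^i$ nor $\Theta^i$ depends on $a_i$. By~(\ref{mom}), (\ref{sum}) and the symmetry of $g^i$, the average of the $i$-th term over $a_i$ is at most
\[\frac C{n^2}\sum_{j\ne l}g^i_{jl}\Big(\Theta^i_j+\Theta^i_l+\frac{\|\Theta^i\|_1}n\Big)\lesssim\frac T{md}.\]
So the term $\theta\cdot\xi$ in~(\ref{dual}) contributes $O(\sum_mT/(md^2))=O(T/d)$ to~(\ref{drift}). This proves~(\ref{goal1}).\qed

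\emph{Proof of~(\ref{goal2})}: We first express $\Xi_k$ in terms of the matrices $M$. Let $y\le C_1a$ be a probability vector. Lemma~\ref{green}$(c)$ gives states $([k],m-\tau,s(\tau))$, $0\le\tau\le1$, with $s(0)=s^k$ and demand $\tau y$. They all have depth one. Let $N(\tau)$ and $M(\tau)$ be their matrices, and put
\[\Xi(y)=\int_0^1(1-\tau)\,y^\top M(\tau)y\,d\tau,\qquad\Phi(\tau)=\min_s\big(U_{[k],m-\tau}(s)+\tau y\cdot s\big).\]
By convexity the minimum is attained at $s(\tau)$. So $\Phi(0)=B_k$, and for $\tau<1$,
\[\Phi'(\tau)=1+\log\frac{m-\tau}n+y\cdot s(\tau),\qquad\Phi''(\tau)=-\frac1{m-\tau}-y^\top N(\tau)y.\]
We also have $\sum_j(1-y_j)\log(1-y_j)=-1+\int_0^1(1-\tau)\sum_jy_j^2/(1-\tau y_j)\,d\tau$. Taylor's formula therefore gives
\begin{equation}\label{inc}
\phi_{k+1}(y)+\Phi(1)-B_k=\sum_jy_j\log\frac{a_jq_j}{y_j}-\beta_m-\Xi(y).
\end{equation}
By the definition of $\psi_{k+1}$ we have $B_{k+1}\ge\phi_{k+1}(y)+\Phi(1)$. Equality holds for $y^*=x_{k+1}(s^{k+1})$, because $s^{k+1}$ then attains the minimum in $\Phi(1)$. The sum in~(\ref{inc}) is at most $\log(a\cdot q)$, with equality for $y^0=az/(a\cdot z)$. Consequently
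\begin{equation}\label{sand}
\Xi(y^*)\le\Xi_k\le\Xi(y^0).
\end{equation}
By Lemma~\ref{dom}, $\|s^{k+1}-s^k\|_\infty\lesssim1/d$, so $y^*_j=(1+O(1/d))y^0_j$. From now on $y$ denotes either $y^0$ or $y^*$.

The diagonal entries of $M(\tau)$ contribute at most $C\sum_ja_j^2M^*_j([k],a)$ to $|\Xi(y)|$. Conditioning on $a$ and using Lemma~\ref{diag}, we see that this has mean $O(T/(nd))$. The off-diagonal entries contribute at most $C\sum_{j\ne l}a_ja_lQ^{[k],1}_{jl}$, which has mean $O(T/n)$ by Lemma~\ref{dom}. With $\rho_0=(Td)^{-1/2}$ we thus have
\begin{equation}\label{small}
\sum_{k:\,\rho\le\rho_0}\E(1_\G|\Xi_k|)\lesssim\rho_0T=\sqrt{T/d}.
\end{equation}

Now let $\rho>\rho_0$, so that $\rho d\to\infty$. The matrix $R=D^{-1}\sum_{i\le k}v_iv_i^\top/V_i$ has row sums $1-q_j/D_j\le1-c\rho$. Since $D(\mathrm{Id}-R)=\Delta+qq^\top/m$, we have
\[N=\sum_{\ell\ge0}R^\ell D^{-1}-\frac{\one\one^\top}m.\]
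So $|N|$ has row sums $O(1/\rho)$. The same formula holds for $N(\tau)$, with $m-\tau$ in place of $m$. By Lemma~\ref{dom} the entries of $R$ and $D$ change only by factors $1+O(1/d)$ along the path. Hence
\[|N(\tau)-N|\le Q':=\sum_{\ell\ge0}\big(e^{C(\ell+1)/d}-1\big)R^\ell D^{-1}+\frac2{m^2}\one\one^\top.\]
The matrix $Q'$ depends only on the first $k$ rows and has row sums $O(1/(\rho^2d))$. Next,
\[y_jy_l=a_ja_lz_jz_l\big(1+O(1/d+|a\cdot z-1|)\big).\]
Given $a_j$ and $a_l$, the variable $a\cdot z$ has mean $1+O(1/d)$ and variance $O(1/d)$. So $\E_k(a_ja_l|a\cdot z-1|)\lesssim n^{-2}d^{-1/2}$ for $j\ne l$. Put
\[S_k=\sum_{j\ne l}a_ja_lc_{jl},\qquad c_{jl}=z_jz_lN_{jl}.\]
The estimates above and~(\ref{sand}) give
\begin{equation}\label{large}
\sum_{k:\,\rho>\rho_0}\E\Big(1_\G\Big|\Xi_k-\frac{S_k}2\Big|\Big)\lesssim\sum_{k:\,\rho>\rho_0}\frac1n\Big(\frac Td+\frac1{\rho^2d}+\frac1{\rho\sqrt d}\Big)\lesssim\sqrt{T/d}.
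\end{equation}

It remains to sum the $S_k$. Since $Nz=0$, we have $c_j:=\sum_{l\ne j}c_{jl}=-z_j^2N_{jj}$. The demand is zero, so $D_j=1+O(1/d)$, and $N_{jj}=1+o(1)$ by Lemma~\ref{green}$(a)$. Also $\sum_jz_j^2=(1+o(1))n$ by Proposition~\ref{sol}, and $\E(a_ja_l)=(1+o(1))n^{-2}$ for $j\ne l$. Thus, uniformly on $\G_k$,
\[\E_kS_k=-\frac{1+o(1)}n.\]
Let $F=\sum_{j\ne l}c_{jl}^2$, which is $O(n)$ because $\|N\|\lesssim1$. In the expansion of $S_k^2$, the coefficients $c_{jl}c_{j'l'}$ with two, three and four distinct indices sum respectively to
\[2F=O(n),\qquad4\sum_jc_j^2-4F=O(n),\qquad\Big(\sum_jc_j\Big)^2-4\sum_jc_j^2+2F=O(n^2).\]
By exchangeability and~(\ref{mom}), $\E_kS_k^2\lesssim1/(nd^2)$. So the martingale $\sum1_{\G_k}(S_k-\E_kS_k)$ tends to zero in $L^2$, and on $\G$ the sum of the $S_k$ with $\rho>\rho_0$ tends to $-1$ in probability. Together with~(\ref{small}) and~(\ref{large}), this proves~(\ref{goal2}).\qed

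By Lemma~\ref{typ} and Proposition~\ref{sol}, the probability that $\mathcal E_K$ holds and $A\notin\G$ is $o(1)$. All our estimates are uniform in the multisets on which we conditioned. So~(\ref{dec}) proves the first assertion in~(\ref{res}).

\medskip
\emph{Proof of the second assertion in~(\ref{res})}: It suffices to show that $n\ham(A)/\per(A)\to1$ in probability on $\G$. On $\G$ we have $\per(A)\ge\Lambda_0^{-n}n!/n^n\ge c^n$ by~(\ref{flat_eq}). Permuting the columns preserves both the permanent and the law of $A$. So we may fix a matrix $A$ with $\per(A)\ge c^n$ and relabel its columns by a uniformly random permutation $\tau$. The ratio $\ham/\per$ then becomes
\[\eta(\tau)=\Pb_\sigma(\tau\sigma\text{ is an $n$-cycle}),\]
where $\sigma$ is drawn with probability $\prod_ia_{i,\sigma(i)}/\per(A)$. Clearly $\E\eta=1/n$.

Let $\sigma'$ be an independent copy of $\sigma$ and let $\omega=\sigma^{-1}\sigma'$. By the formula of (Boccara, 1980), a permutation $\omega$ with cycle lengths $\ell_1,\ell_2,\ldots$ is an ordered product of two $n$-cycles in exactly $(n-1)!\,I(\omega)$ ways, where
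\[I(\omega)=\int_0^1\prod_t\big((1-u)^{\ell_t}-(-u)^{\ell_t}\big)\,du.\]
So $\tau\sigma$ and $\tau\sigma'$ are both $n$-cycles with probability $I(\omega)/n$. In particular $I(\omega)\le1$, and $n^2\E\eta^2=n\E I(\omega)$. The substitution $u\mapsto1-u$ multiplies the integrand by $\operatorname{sgn}\omega$. For $u\le1/2$, a fixed point contributes the factor $1$, and a cycle of length $\ell\ge2$ contributes a factor between $0$ and $((1-u)^2+u^2)^{\ell/2}\le e^{-\ell u(1-u)}$. Fix $0<\epsilon<1$. If $\omega$ has at most $\epsilon n$ fixed points, it follows that
\[nI(\omega)\le(1+\operatorname{sgn}\omega)\,\frac{1+o(1)}{1-\epsilon}.\]
We have $\|a_i\|^2\le K/d$ for every $i$. Summing over the possible sets of fixed points, and using Hadamard's inequality, we get
\[\Pb(\omega\text{ has more than }\epsilon n\text{ fixed points})\le\frac{2^n(K/d)^{\epsilon n}}{c^{2n}},\qquad\E\operatorname{sgn}\omega=\frac{\det(A)^2}{\per(A)^2}\le\frac{(K/d)^n}{c^{2n}}.\]
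Both bounds are $o(1/n)$. As $\epsilon$ is arbitrary, $n^2\E\eta^2\le1+o(1)$, and so $n\eta\to1$ in $L^2$. This completes the proof of Theorem~\ref{main}.\qed

\subsection*{\em Proof of Corollary~\ref{cor}}
In each case we check that $\Pb(\mathcal E_K)\to1$ for some $K$. In $(a)$, $a_{ij}$ is within a constant factor of $X_{ij}/r_i$. The sum $\sum_iX_{ij}/r_i$ has mean one and independent terms bounded by $1/((1+\epsilon)\log n)$. By Chernoff's bound it is below $c$ with probability at most $n^{-(1+\epsilon)(1-c+c\log c)}$, which is $o(1/n)$ for small $c$. In $(b)$, Chernoff's bounds show in the same way that all row and column sums of $Y$ lie in $[cnp,4np]$ with high probability. In $(c)$, let $\nu$ be the mean. The moment assumption implies that $\max Y_{ij}\le n/\log n$ with high probability. By the Marcinkiewicz--Zygmund inequality, a given row or column sum lies outside $[\nu n/2,2\nu n]$ with probability $O(n^{-1-\epsilon/2})$, and a union bound finishes the proof.\qed

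\begin{thebibliography}{99}
\bibitem{AR} N. Anari and A. Rezaei (2018). A tight analysis of Bethe approximation for permanent. arXiv:1811.02933.
\bibitem{BL} Y. Bilu and N. Linial (2006). Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica} 26, 495--519.
\bibitem{Bo} G. Boccara (1980). Nombre de repr\'esentations d'une permutation comme produit de deux cycles de longueurs donn\'ees. \emph{Discrete Math.} 29, 105--134.
\bibitem{CFMW} Y. Chen, J. Fan, C. Ma and K. Wang (2019). Spectral method and regularized MLE are both optimal for top-$K$ ranking. \emph{Ann. Statist.} 47, 2204--2235.
\bibitem{DJa} D. Dong and V. Jain (2026a). Optimal girth-dependent bounds for the Bethe approximation of the permanent. arXiv:2609.02017.
\bibitem{DJb} D. Dong and V. Jain (2026b). A deterministic $(1+\varepsilon)^n$ approximation for the permanent of a nonnegative matrix. arXiv:2609.11049.
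\bibitem{FKS} A. Ferber, M. Kwan and B. Sudakov (2018). Counting Hamilton cycles in sparse random directed graphs. \emph{Random Structures Algorithms} 53, 592--603.
\bibitem{Ga} G. Ganesan (2021). Law of large numbers for permanents of random constrained matrices. arXiv:2112.05627.
\bibitem{Gu} L. Gurvits (2011). Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation. arXiv:1106.2844.
\bibitem{HL} O. J. Heilmann and E. H. Lieb (1972). Theory of monomer-dimer systems. \emph{Comm. Math. Phys.} 25, 190--232.
\bibitem{J94} S. Janson (1994). The numbers of spanning trees, Hamilton cycles and perfect matchings in a random graph. \emph{Combin. Probab. Comput.} 3, 97--126.
\bibitem{J95} S. Janson (1995). Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.} 4, 369--405.
\bibitem{JP} K. Joag-Dev and F. Proschan (1983). Negative association of random variables with applications. \emph{Ann. Statist.} 11, 286--295.
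\bibitem{JKV} A. Johansson, J. Kahn and V. Vu (2008). Factors in random graphs. \emph{Random Structures Algorithms} 33, 1--28.
\bibitem{KLM} S. Kudria, J. Luo and M. Majid (2026). Subexponential approximation of the permanent in deterministic polynomial time. arXiv:2609.10516.
\bibitem{Li} E. Li (2026). The Godsil--McKay asymptotic for Latin rectangles in the sublinear range of Erd\H{o}s Problem 725. arXiv:2608.01671.
\bibitem{Mc} P. McCullagh (2014). An asymptotic approximation for the permanent of a doubly stochastic matrix. \emph{J. Stat. Comput. Simul.} 84, 404--414.
\bibitem{MP} M. M\'ezard and G. Parisi (1986). Mean-field equations for the matching and the travelling salesman problems. \emph{Europhys. Lett.} 2, 913--918.
\bibitem{NV} K. S. Ng and P. O. Vontobel (2022). Double-cover-based analysis of the Bethe permanent of non-negative matrices. arXiv:2205.15186.
\bibitem{Vo} P. O. Vontobel (2013). The Bethe permanent of a nonnegative matrix. \emph{IEEE Trans. Inform. Theory} 59, 1866--1901.
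\bibitem{WC} Y. Watanabe and M. Chertkov (2010). Belief propagation and loop calculus for the permanent of a non-negative matrix. \emph{J. Phys. A} 43, 242002.
\bibitem{WF} Y. Watanabe and K. Fukumizu (2009). Graph zeta function in the Bethe free energy and loopy belief propagation. \emph{Adv. Neural Inf. Process. Syst.} 22.
\end{thebibliography}

\end{document}
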